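\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Di}{\bar{\mathbf{D}}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\half}{\tfrac{1}{2}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for the Dual Proximal Gradient Method in Multi-Cluster Networks Based on Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the ergodic $O(\frac{1}{T})$ convergence theorem of Wang and Hu for their cluster-based dual proximal gradient algorithm. Each iteration minimizes a function whose penalty term is half the squared norm of the next multiplier. Comparing two values of this function gives an inequality that already telescopes, with no subgradients, test multipliers, or case distinctions. The cost bound is obtained exactly as stated by Wang and Hu, and so is the consensus bound when the penalty weights are equal. For unequal weights, a three-agent example shows that the stated consensus bound is false. Our argument proves it for all weights with the original constant in weighted norms, and with a corrected constant in Euclidean norms.
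\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In a multi-cluster network, the members of each cluster have to agree on one decision, while the decisions of different clusters compete for shared resources. Wang and Hu \cite{wang} solve such problems by a cluster-based dual proximal gradient (CDPG) algorithm, in which every agent has its own step-size and penalty weight. Their main result \cite[Thm.~1]{wang} bounds the dual cost error and the consensus violation of the averaged iterate by an explicit constant divided by the number of iterations.

The proof in \cite{wang} starts from a subgradient inclusion and carries an arbitrary test multiplier through the computation. It expands three inner products into nine squared norms and regroups them. The test multiplier is then chosen according to the averaged iterate, in two separate cases. Our purpose is to remove these steps without weakening the conclusion.

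\subsection{Literature Review}

The CDPG iteration is a linearized augmented Lagrangian method. Such methods, and the related primal-dual splittings, are usually analyzed through a Lagrangian gap estimate that holds for every test multiplier \cite{cp,xu,st,dy}. In particular, \cite[Thm.~2.5]{xu} has the form of the theorem of \cite{wang} for a scalar weight and a zero initial multiplier. The shortest gap argument that we know is due to Lu and Yang \cite[Thms.~1 and~2]{ly}. To reach the present theorem from it, one still has to write the iteration as a subdifferential inclusion, verify an approximation condition for the linearized term, and convert the gap into cost and feasibility bounds by maximizing over the test multiplier.

A second line of work avoids the test multiplier, and our proof belongs to it. Malitsky \cite{mal} eliminates the multiplier from the iteration and obtains a counterpart of our estimate (\ref{sum}) from the prox-inequality and several quadratic identities. Yu and Neely \cite{yn} use the squared multiplier norm as a potential, exploit the quadratic growth of the subproblem, and read the constraint violation from the last multiplier. We adopt these three ideas. In their analysis, the multiplier drift and the primal step are estimated separately, and the cross terms are then cancelled.

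The result closest to our key step is \cite[Lemma~1]{zzwx}. There, Zhang, Zhang, Wu, and Xiao keep the augmented Lagrangian as a completed square, in the manner of Powell \cite{pow}, and derive $O(\frac{1}{\sqrt{T}})$ rates for a stochastic method on a bounded domain. The middle inequality in (\ref{chain}) is a matrix-weighted version of their lemma for equality constraints. The proximal matrix that absorbs the linearization and the concluding scalar argument are also standard \cite[Sec.~1.1, Lemma~2.3]{xu}.

Thus the individual ingredients are known. This work contributes the following.
\begin{itemize}
\item The analysis of one iteration is reduced to the single chain (\ref{chain}), in which no cross term appears. The triangle inequality and $2as\leq 2a^2+\half s^2$ then produce exactly the constant of \cite{wang}.
\item One elementary fact, quadratic growth at a minimizer, supplies the iteration estimate, the smoothness of the dual cost, and the lower bound on that cost. No lemma of \cite{wang}, descent lemma, or Karush-Kuhn-Tucker condition is invoked.
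\item We show that the consensus bound of \cite{wang} cannot hold as stated for all unequal weights, and we prove two corrected forms. The faulty step also enters the original proof of the cost bound, which is nevertheless true as stated.
\end{itemize}

Section \ref{s2} collects the tools, and Section \ref{s3} recalls the model. The algorithm and the theorem are stated in Section \ref{s4}. The counterexample is in Section \ref{s5}, followed by closing comments in Section \ref{s6}. The lemmas and the theorem are proved in the Appendix.

\section{Preliminaries}\label{s2}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\bu\|_{\bX}^2=\bu^\top\bX\bu$. For symmetric matrices, $\bX\succeq\mathbf{Y}$ means that $\bX-\mathbf{Y}$ is positive semi-definite, and $\tau_{\max}(\bX)$ is the largest eigenvalue. The indicator $\mathbb{I}_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

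\subsection{Proximal Mapping and Fenchel Conjugate}

For a proper, closed, convex $\psi$ and a positive definite $\bX$, let
\begin{align*}
\mathrm{prox}_\psi^{\bX}[\bv]&=\arg\min_{\bu}\big(\psi(\bu)+\half\|\bu-\bv\|^2_{\bX^{-1}}\big),\\
\psi^\diamond(\bv)&=\sup_{\bu}\big(\bv^\top\bu-\psi(\bu)\big).
\end{align*}
Two textbook facts are used without proof: $\psi^\diamond$ is again proper, closed, and convex, and a proper, closed, strongly convex function has a unique minimizer \cite[Thms.~4.3, 4.5, 5.25]{beck}.

\subsection{Quadratic Growth}

\begin{Lemma}\label{growth}
Let $\bX\succeq\mathbf{O}$, and let $\psi-\half\|\cdot\|^2_{\bX}$ be proper and convex. If $\bu$ minimizes $\psi$, then for all $\bv$,
\begin{align*}
\psi(\bu)+\half\|\bv-\bu\|^2_{\bX}\leq\psi(\bv).
\end{align*}
\end{Lemma}

This is classical. Appendix \ref{pa} recalls the argument.

\section{Problem Formulation}\label{s3}

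We work in the setting of \cite{wang}.

\subsection{Network Model}

The agents are the vertices of a graph $G$ and are divided into clusters $i\in V=\{1,\dots,N\}$. Cluster $i$ has members $j\in V_i=\{1,\dots,n_i\}$, which form a graph $G_i$ with Laplacian $\mathbf{L}^i$. The agents $(i,j)$ are ordered lexicographically.

\subsection{The Optimization Problem}

Cluster $i$ chooses $\bx_i\in\mathbb{R}^M$. Given $\mathbf{A}_i\in\mathbb{R}^{B\times M}$ and $\mathbf{b}\in\mathbb{R}^B$, the network solves
\begin{align*}
\mathrm{(P1)}\quad\min_{\bx}\quad&\sum_{i\in V}\sum_{j\in V_i}\big(f_{ij}(\bx_i)+g_{ij}(\bx_i)\big)\\
\text{subject to}\quad&\sum_{i\in V}\mathbf{A}_i\bx_i\leq\mathbf{b}.
\end{align*}

\begin{Assumption}\label{a1}
$G$ and all $G_i$ are undirected and connected.
\end{Assumption}

\begin{Assumption}\label{a2}
All $f_{ij},g_{ij}:\mathbb{R}^M\to(-\infty,+\infty]$ are proper, closed, and convex, and each $f_{ij}$ is strongly convex with modulus $\sigma_{ij}>0$.
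\end{Assumption}

\begin{Assumption}\label{a3}
Problem (P1) has a feasible point in the relative interior of the domain of its cost.
\end{Assumption}

Assumptions \ref{a1} and \ref{a3} serve in \cite{wang} to relate (P1) to the dual problem below. The convergence theorem concerns a given saddle point of that dual problem, and its proof needs only Assumption \ref{a2}.

\section{Main Result}\label{s4}

This section recalls the dual problem and the algorithm of \cite{wang}, and then states the convergence theorem.

\subsection{Dual Problem}

Agent $(i,j)$ holds $\la_{ij}=[\bm{\mu}_{ij}^\top,\bm{\gamma}_{ij}^\top,\bm{\theta}_{ij}^\top]^\top$, with blocks of sizes $M$, $n_iM$, and $B$. The vector $\la$ stacks all $\la_{ij}$. Let $\mathsf{L}^i_j$ be the $j$th block column of $\mathbf{L}^i\otimes\mathbf{I}_M$, and fix numbers with $\sum_i\kappa_i=1$ and $\sum_j\eta_{ij}=1$. Define
\begin{align*}
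\mathbf{H}_{ij}&=[-\mathbf{I}_M,\,-(\mathsf{L}^i_j)^\top,\,-\mathbf{A}_i^\top/n_i],\\
P(\la)&=\sum_{i,j}\big(f_{ij}^\diamond(\mathbf{H}_{ij}\la_{ij})+\kappa_i\eta_{ij}\mathbf{b}^\top\bm{\theta}_{ij}\big),\\
Q(\la)&=\sum_{i,j}\big(g_{ij}^\diamond(\bm{\mu}_{ij})+\mathbb{I}_{\mathbb{R}^B_+}(\bm{\theta}_{ij})\big),
\end{align*}
and $\Phi=P+Q$. These functions are convex, and $Q$ is proper and closed.

The vector $\bZ\la$ lists the differences of the $\bm{\gamma}$-blocks along the edges of each $G_i$, and of the $\bm{\theta}$-blocks along the edges of $G$. Each difference is taken as the later endpoint minus the earlier one. The diagonal matrix $\bD$, written $\bD[\pi]$ in \cite{wang}, assigns to each difference the weight $\pi_{ij}>0$ of its earlier endpoint. Put $\Di=\bD^{-1}$. The penalized dual problem is
\begin{align*}
\mathrm{(P2)}\quad\min_{\la}\ \Phi(\la)+\half\|\bZ\la\|^2_{\bD}\quad\text{subject to}\quad\bZ\la=\mathbf{0},
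\end{align*}
with Lagrangian
\begin{align*}
\mathcal{L}(\la,\om)=\Phi(\la)+\half\|\bZ\la\|_{\bD}^2+\om^\top\bZ\la.
\end{align*}
The set $C$ of saddle points consists of the pairs $(\la^*,\om^*)$ such that $\la^*$ minimizes $\mathcal{L}(\cdot,\om^*)$ and $\om^*$ maximizes $\mathcal{L}(\la^*,\cdot)$.

\subsection{Distributed Optimization Algorithm}

For numbers $c_{ij}>0$, let $\bS[c]$ be the diagonal matrix that multiplies block $\la_{ij}$ by $c_{ij}$. From any $(\la^0,\om^0)$, the CDPG algorithm iterates
\begin{align}
\mathbf{d}^t&=\nabla P(\la^t)+\bZ^\top(\om^t+\bD\bZ\la^t),\nonumber\\
\la^{t+1}&=\mathrm{prox}_Q^{\bS[c]}\big[\la^t-\bS[c]\mathbf{d}^t\big],\label{u1}\\
\om^{t+1}&=\om^t+\bD\bZ\la^{t+1}.\label{u2}
\end{align}
Its agent-by-agent implementation is \cite[Algorithm~1]{wang}.

\subsection{Convergence Analysis}

Let $h_{ij}=\|\mathbf{H}_{ij}\|^2/\sigma_{ij}$, and define $\bS[h]$ in the same way as $\bS[c]$. We need the well-known smoothness of conjugates in the following form.

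\begin{Lemma}\label{smooth}
Under Assumption \ref{a2}, $P$ is finite and differentiable, and for all $\la$ and $\mathbf{e}$,
\begin{align*}
0\leq P(\la+\mathbf{e})-P(\la)-\mathbf{e}^\top\nabla P(\la)\leq\half\|\mathbf{e}\|^2_{\bS[h]}.
\end{align*}
\end{Lemma}

Appendix \ref{pb} derives this directly from Lemma \ref{growth}.

Put $\bR=\bS[c]^{-1}-\bZ^\top\bD\bZ$ and $\bar{\la}^{T+1}=\frac{1}{T+1}\sum_{t=0}^T\la^{t+1}$. Fix $\underline{\pi}>0$ with $\bD\succeq\underline{\pi}\mathbf{I}$, such as the smallest weight. For $(\la^*,\om^*)\in C$, define
\begin{align*}
K(a)&=4a^2+\|\om^0\|^2_{\Di}+\half\|\la^*-\la^0\|^2_{\bR},\\
\Theta&=K(\|\om^*\|_{\Di}),\qquad\Theta'=K(\|\om^*\|/\sqrt{\underline{\pi}}).
\end{align*}
Then $\Theta$ is exactly the constant in \cite[Thm.~1]{wang}.

\begin{Theorem}\label{main}
Let Assumption \ref{a2} hold, and let
\begin{align}\label{step}
0<c_{ij}\leq\frac{1}{h_{ij}+\tau_{\max}(\bZ^\top\bD\bZ)},\quad\forall i\in V,\ j\in V_i.
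\end{align}
For every $(\la^*,\om^*)\in C$ and every integer $T\geq0$, the iterates (\ref{u1})--(\ref{u2}) satisfy
\begin{align}
|\Phi(\bar{\la}^{T+1})-\Phi(\la^*)|&\leq\frac{\Theta}{T+1},\label{t1}\\
\|\om^*\|_{\Di}\,\|\bZ\bar{\la}^{T+1}\|_{\bD}&\leq\frac{\Theta}{T+1},\label{t2}\\
\|\om^*\|\,\|\bZ\bar{\la}^{T+1}\|&\leq\frac{\Theta'}{T+1}.\label{t3}
\end{align}
\end{Theorem}

Appendix \ref{pc} proves the three bounds together.

\begin{Remark}\label{r1}
The theorem of \cite{wang} asserts (\ref{t1}) and
\begin{align}\label{printed}
\|\om^*\|\,\|\bZ\bar{\la}^{T+1}\|\leq\frac{\Theta}{T+1}.
\end{align}
If $\bD=\underline{\pi}\mathbf{I}$, both (\ref{t2}) and (\ref{t3}) coincide with (\ref{printed}). For general weights we do not prove (\ref{printed}), because it is false, as Section \ref{s5} shows.
\end{Remark}

\begin{Remark}\label{r2}
Let $\bz=\bZ\bar{\la}^{T+1}\neq\mathbf{0}$. The proof in \cite{wang} uses the test multiplier $2\|\om^*\|\bz/\|\bz\|$ and treats its $\Di$-norm as at most $2\|\om^*\|_{\Di}$. This amounts to
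\begin{align}\label{gap}
\|\om^*\|\,\|\bz\|_{\Di}\leq\|\om^*\|_{\Di}\,\|\bz\|,
\end{align}
which can fail when the weights differ. Whenever (\ref{gap}) does hold, the inequality $\|\bz\|^2\leq\|\bz\|_{\Di}\|\bz\|_{\bD}$ gives $\|\om^*\|\|\bz\|\leq\|\om^*\|_{\Di}\|\bz\|_{\bD}$. So (\ref{t2}) implies (\ref{printed}) in every case where that step is justified.
\end{Remark}

\section{A Counterexample with Unequal Weights}\label{s5}

We show that (\ref{printed}) fails under all the hypotheses of \cite{wang}, even if $\Theta$ is multiplied by an absolute constant.

Take three single-agent clusters on the path $1$--$2$--$3$, and drop the index $j$. Let $M=B=1$, $g_i=0$, and
\begin{align*}
f_1(x)=f_3(x)=\half x^2,\qquad f_2(x)=\half x^2-2x,
\end{align*}
with the coupling constraint $x_1+x_2\leq0$. Assumptions \ref{a1}--\ref{a3} hold, and $(h_1,h_2,h_3)=(2,2,1)$. Choose $\pi_1=\pi_3=1$ and $\pi_2=\epsilon\in(0,1]$, so that
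\begin{align*}
\bZ\la=[\theta_2-\theta_1,\ \theta_3-\theta_2]^\top,\qquad\bD=\mathrm{diag}(1,\epsilon).
\end{align*}
Since $\tau_{\max}(\bZ^\top\bD\bZ)\leq\tau_{\max}(\bZ^\top\bZ)=3$, the step-sizes $c_i=\frac15$ satisfy (\ref{step}).

The domain of $\Phi$ is given by $\bm{\mu}=\mathbf{0}$ and $\bm{\theta}\geq\mathbf{0}$, and there $\Phi(\la)=\half\theta_1^2+\half(\theta_2-2)^2$. For $\om^*=[1,0]^\top$, we have on this domain
\begin{align*}
\mathcal{L}(\la,\om^*)=1+\half(\theta_1-1)^2+\half(\theta_2-1)^2+\half\|\bZ\la\|_{\bD}^2.
\end{align*}
Hence $\bm{\mu}^*=\bm{\gamma}^*=\mathbf{0}$ and $\bm{\theta}^*=[1,1,1]^\top$ give a saddle point $(\la^*,\om^*)$ for every $\epsilon$. Start from $\bm{\mu}^0=\bm{\gamma}^0=\mathbf{0}$, $\bm{\theta}^0=[1,1,2]^\top$, and $\om^0=\om^*$. Then
\begin{align*}
\Theta=4+1+\half(5-\epsilon)<\tfrac{15}{2}.
\end{align*}

The update (\ref{u1})--(\ref{u2}) consists of affine maps and a projection. It is jointly continuous in $(\la^t,\om^t,\epsilon)$, including at $\epsilon=0$. At $\epsilon=0$ the initial point is a fixed point, because $\bD\bZ\la^0=\mathbf{0}$ and $\nabla P(\la^0)+\bZ^\top\om^0=\mathbf{0}$. Therefore, for each fixed $T$,
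\begin{align*}
\lim_{\epsilon\downarrow0}\|\om^*\|\,\|\bZ\bar{\la}^{T+1}\|=\|\bZ\la^0\|=1.
\end{align*}
For $T=7$, the right side of (\ref{printed}) is below $\frac{15}{16}$, so (\ref{printed}) fails for all sufficiently small $\epsilon>0$. Taking $T$ larger rules out any fixed multiple of $\Theta$.

\section{Conclusion}\label{s6}

The ergodic rate of the CDPG algorithm follows from quadratic growth at a minimizer, once the penalty and the multiplier term are kept together as one square. The argument retains the step-size range, the arbitrary initialization, and the constant of \cite{wang}. It also shows that this constant controls the consensus violation in the norm defined by the penalty weights.

\appendix

\subsection{Proof of Lemma \ref{growth}}\label{pa}

For $0<s<1$, minimality and the convexity hypothesis give
\begin{align*}
\psi(\bu)&\leq\psi((1-s)\bu+s\bv)\\
&\leq(1-s)\psi(\bu)+s\psi(\bv)-\tfrac{s(1-s)}{2}\|\bv-\bu\|_{\bX}^2.
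\end{align*}
Subtract $(1-s)\psi(\bu)$, divide by $s$, and let $s\downarrow0$. \hfill$\square$

\subsection{Proof of Lemma \ref{smooth}}\label{pb}

Write $f=f_{ij}$ and $\sigma=\sigma_{ij}$. Given $\bv$, let $\by$ minimize $f(\bx)-\bv^\top\bx$. By Lemma \ref{growth}, for all $\bx$ and $\bw$,
\begin{align*}
&(\bv+\bw)^\top\bx-f(\bx)-f^\diamond(\bv)-\bw^\top\by\\
&\qquad\leq\bw^\top(\bx-\by)-\tfrac{\sigma}{2}\|\bx-\by\|^2\leq\tfrac{1}{2\sigma}\|\bw\|^2.
\end{align*}
The left side vanishes at $\bx=\by$, so its supremum over $\bx$ satisfies
\begin{align*}
0\leq f^\diamond(\bv+\bw)-f^\diamond(\bv)-\bw^\top\by\leq\tfrac{1}{2\sigma}\|\bw\|^2.
\end{align*}
Thus $f^\diamond$ is finite and differentiable, with $\nabla f^\diamond(\bv)=\by$. Now take $\bv=\mathbf{H}_{ij}\la_{ij}$ and $\bw=\mathbf{H}_{ij}\mathbf{e}_{ij}$, use $\|\bw\|^2\leq\sigma h_{ij}\|\mathbf{e}_{ij}\|^2$, and sum over the agents. The linear part of $P$ contributes no remainder. \hfill$\square$

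\subsection{Proof of Theorem \ref{main}}\label{pc}

Condition (\ref{step}) gives $\bR\succeq\bS[h]\succeq\mathbf{O}$. Since $\la^*$ minimizes the proper function $\mathcal{L}(\cdot,\om^*)$, the value $\Phi(\la^*)$ is finite. Since the affine function $\mathcal{L}(\la^*,\cdot)$ has a maximum, $\bZ\la^*=\mathbf{0}$.

\emph{1) One iteration:} Define
\begin{align*}
U_t={}&\half\|\la^*-\la^t\|_{\bR}^2+\half\|\om^t\|_{\Di}^2,\\
\Psi_t(\la)={}&Q(\la)+P(\la^t)+(\la-\la^t)^\top\nabla P(\la^t)\\
&+\half\|\la-\la^t\|_{\bR}^2+\half\|\om^t+\bD\bZ\la\|_{\Di}^2.
\end{align*}
The terms after $Q$ form a quadratic with Hessian $\bS[c]^{-1}$ and with gradient $\mathbf{d}^t$ at $\la^t$. The same is true of the quadratic in the proximal problem (\ref{u1}). Hence $\la^{t+1}$ minimizes $\Psi_t$, and
\begin{align}
\Phi(\la^{t+1})+U_{t+1}&\leq\Psi_t(\la^{t+1})+\half\|\la^*-\la^{t+1}\|^2_{\bR}\nonumber\\
&\leq\Psi_t(\la^*)\leq\Phi(\la^*)+U_t.\label{chain}
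\end{align}
The first inequality is the upper bound of Lemma \ref{smooth}, with $\bR\succeq\bS[h]$ and (\ref{u2}). The second is Lemma \ref{growth} with $\bX=\bR$. The third is the lower bound of Lemma \ref{smooth}, with $\bZ\la^*=\mathbf{0}$.

\emph{2) Averaging:} Put $n=T+1$, $\Delta=\Phi(\bar{\la}^n)-\Phi(\la^*)$, and $r=\|\bZ\bar{\la}^n\|_{\bD}$. Fix any $a\geq\|\om^*\|_{\Di}$. Summing (\ref{chain}) over $t=0,\dots,T$ and using the convexity of $\Phi$ gives
\begin{align}\label{sum}
n\Delta+\half\|\om^n\|^2_{\Di}\leq U_0.
\end{align}
Summing (\ref{u2}) gives $n\bD\bZ\bar{\la}^n=\om^n-\om^0$, so
\begin{align*}
2anr&\leq2a\|\om^n\|_{\Di}+2a\|\om^0\|_{\Di}\\
&\leq4a^2+\half\|\om^n\|^2_{\Di}+\half\|\om^0\|^2_{\Di}.
\end{align*}
Adding this to (\ref{sum}) yields $\Delta+2ar\leq K(a)/n$.

\emph{3) The saddle point:} Apply Lemma \ref{growth} to $\mathcal{L}(\cdot,\om^*)$ at its minimizer $\la^*$, with $\bX=\bZ^\top\bD\bZ$ and $\bv=\bar{\la}^n$. The term $\half r^2$ appears on both sides, and cancelling it leaves
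\begin{align*}
\Delta\geq-\om^{*\top}\bZ\bar{\la}^n\geq-ar.
\end{align*}
Consequently,
\begin{align*}
\max\{|\Delta|,\,ar\}\leq\Delta+2ar\leq K(a)/n.
\end{align*}
The choice $a=\|\om^*\|_{\Di}$ gives (\ref{t1}) and (\ref{t2}). The choice $a=\|\om^*\|/\sqrt{\underline{\pi}}\geq\|\om^*\|_{\Di}$ gives (\ref{t3}), because $r\geq\sqrt{\underline{\pi}}\,\|\bZ\bar{\la}^n\|$. \hfill$\square$

\end{document}
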